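\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,algorithm,algorithmic,float,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}

\title[Incremental Mirror Descent with Small Memory]{Deterministic Incremental Mirror Descent with Small Memory: Convergence Rates under a Prescribed Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study problems made of $p$ non-smooth convex Lipschitz functions, for methods that are deterministic, use only values and subgradients of single functions, and store few vectors. To minimize the average of the functions in the Euclidean setup, we combine an explicit, data-independent order with a mirror step that has $m$ additional prox-centers, $1\le m\le\log_2\min\{p,K\}$. After $K$ passes, with $2m+O(1)$ stored vectors, the error is
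$O\big(K^{-1}+m\min\{p,K\}^{1/(2m)}(pK)^{-1/2}\big)$.
In high dimension, known lower bounds forbid an error below the order $K^{-1}+(pK)^{-1/2}$ for deterministic methods with any amount of memory. Thus a constant number of vectors gives the optimal rate when $p\ge K^{1+c}$ for a fixed $c>0$, and logarithmically many vectors give it up to one logarithm for all $p$ and $K$. Without the additional centers, the best prescribed permutations and non-increasing step sizes give exactly the order $K^{-3/4}$ when $p\ge\max\{K,5\}$. Up to polylogarithmic factors, the upper bound extends to the entropy setup on the simplex and the spectrahedron, and to problems with $p$ functional constraints. The latter are solved with $\widetilde O(p/\varepsilon+1/\varepsilon^2)$ evaluations, logarithmically many vectors and $\widetilde O(1/\varepsilon)$ integers.
\end{abstract}

\maketitle

\section{Introduction}

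The subgradient method \cite{Shor} and its non-Euclidean form, mirror descent \cite{BT,NY}, minimize a convex Lipschitz function to accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ iterations. A main reason to use them on large problems is that they store only a few vectors \cite{DGNS}. In such problems, however, one iteration often involves a large number $p$ of functions. The two standard cases are the finite sum
\begin{equation}\label{prob_sum}
\min_{x\in Q}\Big\{f(x)=\frac1p\sum_{i=1}^p f_i(x)\Big\}
\end{equation}
and the problem with functional constraints
\begin{equation}\label{prob_con}
\min\{f(x):\ x\in Q,\ g_i(x)\le0,\ i=1,\dots,p\}.
\end{equation}
The natural cost is then the number of evaluations of single functions.

Alkousa, Stonyakin, Abdo and Alcheikh \cite{ASAA} analyze mirror descent with non-increasing step sizes and weighted averages of the iterates. For \eqref{prob_con} they use a switching scheme (see also \cite{BDGST}), and they save time by stopping the scan of the constraints at a violated one. A productive step still examines every constraint, so $O(\varepsilon^{-2})$ iterations may cost $O(p\varepsilon^{-2})$ evaluations. This raises the question of how much of the factor $p$ can be saved by a method that stays deterministic and keeps the small memory of mirror descent.

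For \eqref{prob_sum}, the incremental subgradient method has error $O(K^{-1/2})$ after $K$ passes, in any order \cite{LZ,NB}. This again means $O(p\varepsilon^{-2})$ evaluations. Independent sampling gives $O((pK)^{-1/2})$ in expectation \cite{NJLS}. For random reshuffling with a constant step, \cite{KLMS} proves the upper bound $O(p^{-1/4}K^{-1/2})$ and a lower bound of order $p^{-1/4}K^{-3/4}$. For smooth components, good permutations can be computed from the observed gradients \cite{LGD}. The maximum of $p$ non-smooth functions can be minimized with $\widetilde O(p\varepsilon^{-2/3}+\varepsilon^{-2})$ evaluations by a randomized method \cite{ACJJS}; see also \cite{CJJS,CJJS2}. Woodworth and Srebro \cite{WS} showed that deterministic methods need $\Omega(p/\varepsilon)$ evaluations, and matched this bound using exact proximal operators of the components. With subgradients only, communication sliding \cite{LLZ} needs $O(1/\varepsilon)$ rounds, but it uses $O(p\varepsilon^{-2})$ evaluations and stores vectors for every component.

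In this paper we show that the deterministic lower bound can be reached, exactly or up to logarithms, without storing a vector per function. Table \ref{tab} gives the results for \eqref{prob_sum} in the Euclidean setup. Its second line is sharp for $p\ge\max\{K,5\}$. So changing the permutation between passes improves the classical bound, but no prescribed permutations, non-increasing step sizes and averaging weights make the classical method optimal. The remaining gain comes from using averages of past iterates inside the step.

\begin{table}[h]
\begin{tabular}{llll}
\hline
Method & Vectors & Order of the error & Reference\\ \hline
classical, any order & $O(1)$ & $K^{-1/2}$ & \cite{NB}\\
classical, best order, $p\ge K$ & $O(1)$ & $K^{-3/4}$ & Sect. \ref{sec_plain}\\
Algorithm \ref{alg1}, $p\ge K^{1+c}$ & $O(1)$ & $K^{-1}$ & Cor. \ref{cor_sum}\\
Algorithm \ref{alg1} & $O(\log p)$ & $K^{-1}+(pK)^{-1/2}\log p$ & Cor. \ref{cor_sum}\\
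lower bound & any & $K^{-1}+(pK)^{-1/2}$ & \cite{NY,WS}\\ \hline
\end{tabular}
\caption{Deterministic methods after $K$ passes ($c>0$ is fixed).}\label{tab}
\end{table}

The proof has two parts. First, the additional prox-centers put into the regret bound a negative term that measures the oscillation of the iterates on several time scales. Second, the order makes the oscillations in different passes almost orthogonal as functions of the component. As a result, the components see nearly the same mean iterate, and convexity finishes the argument. A step with one averaged center goes back to gradient sliding \cite{Lan}, and several simultaneous centers appear in recursive regularization \cite{AZ}. The order is built from the usual pairwise independent family over a finite field \cite{CG}. We also use the dyadic argument of Rademacher and Menshov and, for constraints, a doubling rule in the spirit of Clarkson \cite{Cl}.

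The rest of the paper has four sections. Sect. \ref{sec_fund} fixes the setups and recalls the lower bound. Sect. \ref{sec_main} describes the method and the order, and proves the main inequality. Sect. \ref{sec_sum} treats finite sums, including the classical method. Sect. \ref{sec_con} treats many functional constraints.

\section{Fundamentals}\label{sec_fund}

Let $Q$ be a compact convex set in a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. For a prox-function $\psi$ put
$V(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$.
We write $|\cdot|$ for a Euclidean or Frobenius norm and consider two setups.

\begin{itemize}
\item[(E)] $Q\subset\mathbb R^n$ lies within distance $R$ of the starting point $x^1\in Q$, $\|\cdot\|=|\cdot|$, $\psi(x)=\frac12|x|^2$ and $\theta=R^2/2$.
\item[(S)] $Q$ is the set of real symmetric positive semidefinite $n\times n$ matrices of trace one, $n\ge2$, or the subset of diagonal ones (the simplex). Here $\|\cdot\|$ is the trace norm, $\|\cdot\|_*$ is the operator norm, $\psi(x)=\tr(x\ln x)$, $x^1=I/n$ and $\theta=\ln n$.
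\end{itemize}

In (S) all iterates will be positive definite. In both setups
\begin{equation}\label{eq_V}
V(u,x^1)\le\theta\quad(u\in Q),\qquad V(x,y)\ge\tfrac12\|x-y\|^2 .
\end{equation}
In (S) the second inequality is Pinsker's, and we also have
\begin{equation}\label{eq_hell}
V(x,y)\ge|x^{1/2}-y^{1/2}|^2 .
\end{equation}
Indeed, let $a_i$ and $b_j$ be the eigenvalues of $x$ and $y$, and let $w_{ij}$ be the squared inner products of their unit eigenvectors. Since $\ln s\ge1-1/s$,
$$
V(x,y)=\sum_{i,j}w_{ij}a_i\ln\frac{a_i}{b_j}\ge2\sum_{i,j}w_{ij}\big(a_i-\sqrt{a_ib_j}\big)=2-2\tr(x^{1/2}y^{1/2}).
$$

All functions $f_i$, $f$, $g_i$ are convex on $Q$. An \emph{evaluation} of one of the given functions at $x\in Q$ returns its value and a subgradient of dual norm at most $M$. In particular, the functions are $M$-Lipschitz. We denote a solution by $x^*$ and the optimal value by $f^*$.

We use the three points identity \cite{CT}
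\begin{equation}\label{eq_three}
\langle\nabla\psi(x)-\nabla\psi(y),u-x\rangle=V(u,y)-V(u,x)-V(x,y).
\end{equation}

\noindent\textbf{Block averages.} A \emph{$b$-block} is a set $\{jb+1,\dots,(j+1)b\}$ with $j\in\mathbb Z$. Its length $b$ will always be a power of two. For sequences $x=(x^1,\dots,x^T)$ in a Euclidean space put $\langle x,y\rangle_T=\sum_t\langle x^t,y^t\rangle$ and $|x|_T^2=\langle x,x\rangle_T$. If $b$ divides $T$, let $A_b$ replace each term by the mean over its $b$-block. The operators $A_b$ are orthogonal projections, $A_1$ is the identity, and $A_bA_{b'}=A_{\max\{b,b'\}}$.

\smallskip
\noindent\textbf{The lower bound.} The following fact combines \cite[Theorem 1]{WS} with the classical bound for one function \cite{NY}. There is an absolute constant $c_0>0$ such that, for $p\ge2$, $0<\varepsilon<c_0MR$ and any deterministic method, some instance of \eqref{prob_sum} on a Euclidean ball of radius $R$ and sufficiently large dimension requires at least
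\begin{equation}\label{eq_lower}
c_0\Big(\frac{pMR}{\varepsilon}+\frac{M^2R^2}{\varepsilon^2}\Big)
\end{equation}
evaluations to reach accuracy $\varepsilon$. Equivalently, $pK$ evaluations leave a worst-case error of order at least $MR(K^{-1}+(pK)^{-1/2})$. The hard functions can be taken non-negative with a common zero. Hence \eqref{eq_lower} also applies to \eqref{prob_con}, with $f=0$. We use this fact only to assess our upper bounds.

\section{Mirror descent method with averaged prox-centers}\label{sec_main}

Fix powers of two $1=b_0<b_1<\dots<b_m$ that divide $T$, and positive weights $\alpha_0,\dots,\alpha_m$. Let $B_\ell(t)$ be the $b_\ell$-block that precedes the one containing $t$. In this section $v^1,\dots,v^T$ are arbitrary dual vectors with $\|v^t\|_*\le M$. They may depend on the iterates.

\begin{algorithm}[H]
\caption{Mirror descent with averaged prox-centers.}\label{alg1}
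\begin{algorithmic}[1]
\REQUIRE $x^1$, $T$, lengths $b_\ell$, weights $\alpha_\ell$. Put $x^s=x^1$ for $s\le0$, and $v^0=0$.
\FOR{$t=1,\dots,T$}
\STATE $\displaystyle x^t=\arg\min_{x\in Q}\Big\{\langle v^{t-1},x\rangle+\sum_{\ell=0}^m\frac{\alpha_\ell}{b_\ell^2}\sum_{s\in B_\ell(t)}V(x,x^s)\Big\}$.
\STATE Receive $v^t$.
\ENDFOR
\ENSURE $\hat x=\frac1T\sum_{t=1}^Tx^t$.
\end{algorithmic}
\end{algorithm}

For $m=0$ this is mirror descent with step size $1/\alpha_0$. In general, let $\zeta_\ell$ be the mean of $\nabla\psi(x^s)$ over $B_\ell(t)$. Up to a constant, the function in line 2 equals
$$
\Big\langle v^{t-1}-\sum_\ell\frac{\alpha_\ell}{b_\ell}\zeta_\ell,\,x\Big\rangle+\Big(\sum_\ell\frac{\alpha_\ell}{b_\ell}\Big)\psi(x).
$$
So an iteration costs one ordinary prox-mapping and $O(m+1)$ vector operations. For each $\ell$ it suffices to keep $\zeta_\ell$ and the running sum over the current block. The method therefore stores $2m+O(1)$ vectors.

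The oscillation of the iterates on the scale $b_\ell$ is measured by
$$
\mathcal E_\ell=\frac1{b_\ell^2}\sum_{t=1}^T\sum_{s\in B_\ell(t)}V(x^t,x^s).
$$
The mean of a block minimizes the sum of squared distances to its points. Hence, with $y^t=(x^t)^{1/2}$ and by \eqref{eq_hell},
\begin{equation}\label{eq_osc}
|x-A_{b_\ell}x|_T^2\le2b_\ell\mathcal E_\ell\ \text{ in (E)},\qquad
|y-A_{b_\ell}y|_T^2\le b_\ell\mathcal E_\ell\ \text{ in (S)}.
\end{equation}

\begin{lemma}\label{lem_regret}
For every $u\in Q$, the iterates of Algorithm \ref{alg1} satisfy
\begin{equation}\label{eq_regret}
\sum_{t=1}^T\langle v^t,x^t-u\rangle+\sum_{\ell=1}^m\alpha_\ell\mathcal E_\ell\le\theta\sum_{\ell=0}^m\alpha_\ell+\frac{TM^2}{2\alpha_0}.
\end{equation}
\end{lemma}

\begin{proof}
The optimality condition in line 2 and \eqref{eq_three} give
$$
\langle v^{t-1},x^t-u\rangle\le\sum_{\ell=0}^m\frac{\alpha_\ell}{b_\ell^2}\sum_{s\in B_\ell(t)}\big(V(u,x^s)-V(u,x^t)-V(x^t,x^s)\big).
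$$
Sum over $t$. For each $\ell$, the means of $V(u,x^t)$ over consecutive $b_\ell$-blocks telescope. We keep the last mean only for $\ell=0$. With the convention $x^{T+1}=u$, this yields
$$
\sum_{t=1}^T\langle v^t,x^{t+1}-u\rangle+\sum_{\ell=1}^m\alpha_\ell\mathcal E_\ell\le\theta\sum_{\ell=0}^m\alpha_\ell-\alpha_0\sum_{t=1}^TV(x^{t+1},x^t).
$$
By \eqref{eq_V}, $\langle v^t,x^t-x^{t+1}\rangle\le\alpha_0V(x^{t+1},x^t)+M^2/(2\alpha_0)$. Adding these $T$ inequalities proves \eqref{eq_regret}.
\end{proof}

\subsection{The order}
Let $q=2^r$ with $r\ge1$, let $d,K\ge1$ be integers, and put $T=Kq$. The $k$-th $q$-block of iterations is called \emph{pass} $k$.

Identify $\{0,\dots,q-1\}$ with the field $\mathbb F_q$ by reading binary digits as coordinates in a basis over $\mathbb F_2$. Write $\oplus$ for the field addition, and fix a generator $\omega$ of $\mathbb F_q^*$. For a power of two $b\le q$, the set $H_b=\{0,\dots,b-1\}$ is an additive subgroup. Its cosets are the intervals $\{jb,\dots,jb+b-1\}$.

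A \emph{slot} is a pair $s=(j,c)$ with row $j\in\{0,\dots,d-1\}$ and $c\in\mathbb F_q$. Put $\tau_j=\lfloor jq/d\rfloor$. In pass $k$, slot $s$ is visited at iteration
\begin{equation}\label{eq_order}
t(k,s)=(k-1)q+1+(\omega^kc\oplus\tau_j).
\end{equation}
Every pass visits each of the $qd$ slots once, and every iteration visits one slot of each row. For $d=1$, one passes from a permutation to the next by multiplying the positions by $\omega$.

Suppose that each slot $s$ carries a label $\lambda_s$ in a Euclidean space and a last pass $k_s\in\{1,\dots,K\}$. Define a sequence $\lambda=(\lambda^t)$ by
\begin{equation}\label{eq_labels}
\lambda^t=\frac1d\sum_{(k,s):\ t(k,s)=t,\ k\le k_s}\lambda_s .
\end{equation}

\begin{lemma}\label{lem_order}
Let $\mu^2=\frac1{qd}\sum_s|\lambda_s|^2$. For every power of two $b\le q$,
\begin{equation}\label{eq_design}
|(A_b-A_q)\lambda|_T^2\le2L^2q\max\{K,q\}\Big(\frac1{db}+\frac1q\Big)\mu^2
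\end{equation}
with $L=1+\lfloor\log_2K\rfloor$. If all $k_s=K$, one can take $L=1$.
\end{lemma}

\begin{proof}
First let all $k_s=K$. Subtract from each label the mean of its row. This changes $\lambda$ by a constant sequence and does not increase $\mu$. So we may assume $\sum_c\lambda_{j,c}=0$ for all $j$, and then $A_q\lambda=0$.

Consider $q-1$ consecutive passes, in which $\omega^k$ runs through $\mathbb F_q^*$. Their contribution to $|A_b\lambda|_T^2$ is
$$
\Sigma=\frac1{bd^2}\sum_{s,s'}\nu(s,s')\langle\lambda_s,\lambda_{s'}\rangle ,
$$
where $\nu(s,s')$ counts the passes in which $s$ and $s'$ fall in the same $b$-block. For $s=(j,c)$ and $s'=(j',c')$, this is the number of $a\ne0$ with
$a(c\oplus c')\in H_b\oplus\tau_j\oplus\tau_{j'}$.
Let $\chi_{jj'}=1$ if $\tau_j\oplus\tau_{j'}\in H_b$, and $\chi_{jj'}=0$ otherwise. Then $\nu=b-\chi_{jj'}$ for $c\ne c'$, and $\nu=(q-1)\chi_{jj'}$ for $c=c'$. That is,
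$$
\nu(s,s')=(b-\chi_{jj'})+\mathbf 1_{\{c=c'\}}(q\chi_{jj'}-b).
$$
The first term contributes nothing, because the rows sum to zero. Therefore
$$
\Sigma=\frac1{bd^2}\sum_c\Big(q\sum_{j,j'}\chi_{jj'}\langle\lambda_{j,c},\lambda_{j',c}\rangle-b\Big|\sum_j\lambda_{j,c}\Big|^2\Big).
$$
The relation $\chi_{jj'}=1$ is an equivalence. By the choice of $\tau_j$, each class has at most $1+bd/q$ elements. The Cauchy--Schwarz inequality in each class gives
$$
\Sigma\le\frac q{bd^2}\Big(1+\frac{bd}q\Big)qd\mu^2=q^2\Big(\frac1{db}+\frac1q\Big)\mu^2 .
$$
Each pass contributes a non-negative amount, and $K$ passes are covered by $\lceil K/(q-1)\rceil$ such cycles. This number is $1$ if $K<q$, and at most $(K+q-2)/(q-1)\le2K/q$ if $K\ge q$. So \eqref{eq_design} holds with $L=1$.

For general $k_s$, the binary expansion of $k_s$ splits $\{1,\dots,k_s\}$ into $2^h$-blocks of passes, at most one for each $h=0,\dots,L-1$. For such a block $I$, let $\lambda_I$ be the sequence \eqref{eq_labels} over all $K$ passes, built only from the labels of the slots whose splitting contains $I$. Then $\lambda=\sum_h\sum_{|I|=2^h}\mathbf 1_I\lambda_I$, where $\mathbf 1_I$ restricts a sequence to the passes in $I$. The operator $A_b-A_q$ acts inside passes, so for fixed $h$
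$$
\Big|(A_b-A_q)\sum_{|I|=2^h}\mathbf 1_I\lambda_I\Big|_T^2\le\sum_{|I|=2^h}|(A_b-A_q)\lambda_I|_T^2 .
$$
Each slot enters at most one term on the right. By the first part, the sum is at most the right side of \eqref{eq_design} with $L=1$. The triangle inequality over $h$ completes the proof.
\end{proof}

\subsection{The main inequality}
Let $z^k$ be the mean of the iterates in pass $k$, and put
$$
S_s(k)=\sum_{k'=1}^k\big(x^{t(k',s)}-z^{k'}\big).
$$
The mean of the iterates seen by slot $s$ is $\hat x+S_s(K)/K$. We measure the disagreement between the slots by
$$
\Delta_{\rm end}=\frac1{Kqd}\sum_s\|S_s(K)\|,\qquad
\Delta_{\max}=\frac1{Kqd}\sum_s\max_{k\le K}\|S_s(k)\| .
$$
Let $\Delta$ be either quantity. Take $k_s=K$ in the first case and a maximizing $k_s$ in the second. Choose labels with $\|\lambda_s\|_*\le1$ and $\langle\lambda_s,S_s(k_s)\rangle=\|S_s(k_s)\|$. Then \eqref{eq_labels} gives
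\begin{equation}\label{eq_dual}
T\Delta=\langle\lambda,x-A_qx\rangle_T .
\end{equation}
These labels depend on the whole run. This is harmless, since Lemma \ref{lem_order} holds for all labels.

\begin{theorem}\label{th_main}
Let $K\ge q$ and $\alpha_0=M\sqrt{T/(2\theta)}$. Let $(\Delta,L)$ be either $(\Delta_{\rm end},1)$ or $(\Delta_{\max},1+\lfloor\log_2K\rfloor)$. For $u\in Q$ put
$$
\mathcal G(u)=\frac1T\sum_{t=1}^T\langle v^t,x^t-u\rangle+M\Delta .
$$
\begin{enumerate}
\item In setup (E), let $1\le m\le r$ and, for $1\le\ell\le m$,
$$
b_\ell=2^{\lceil\ell r/m\rceil},\qquad c_\ell=\Big(\frac{b_\ell}{db_{\ell-1}}+\frac{b_\ell}q\Big)^{1/2},\qquad\alpha_\ell=LMc_\ell\sqrt{T/\theta}.
$$
Then
\begin{equation}\label{eq_mainE}
\mathcal G(u)\le\frac{LMR}{\sqrt T}\Big(6+\frac{2m\,q^{1/(2m)}}{\sqrt d}\Big).
\end{equation}
\item In setup (S), let $K$ be a power of two, $m=\log_2T$, and $b_\ell=2^\ell$, $\alpha_\ell=8LMm\sqrt T$ for $1\le\ell\le m$. Then
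\begin{equation}\label{eq_mainS}
\mathcal G(u)\le\frac{10Lm^2M\ln n}{\sqrt T}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Since $b_0=1$ and $b_m=q$, identity \eqref{eq_dual} can be written as
$$
T\Delta=\sum_{\ell=1}^m\big\langle(A_{b_{\ell-1}}-A_q)\lambda,\ (A_{b_{\ell-1}}-A_{b_\ell})x\big\rangle_T .
$$
Bound the first factor by Lemma \ref{lem_order} with $\mu\le1$. The second has norm at most $|x-A_{b_\ell}x|_T$, which is bounded by \eqref{eq_osc}. We obtain
$$
MT\Delta\le\sum_{\ell=1}^m2LMc_\ell\sqrt{T\mathcal E_\ell}\le\sum_{\ell=1}^m\Big(\alpha_\ell\mathcal E_\ell+\frac{L^2M^2Tc_\ell^2}{\alpha_\ell}\Big).
$$
Add this to \eqref{eq_regret}. The terms $\alpha_\ell\mathcal E_\ell$ cancel, and the choice of weights gives
$$
T\mathcal G(u)\le MR\sqrt T\Big(1+\sqrt2\,L\sum_{\ell=1}^mc_\ell\Big).
$$
Finally, $b_\ell/b_{\ell-1}\le2q^{1/m}$ and $\sqrt2\sum_\ell\sqrt{b_\ell/q}\le\sqrt2/(1-2^{-1/2})<5$. This proves \eqref{eq_mainE}.

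(2) Put $\tilde\lambda=\lambda-A_q\lambda$ and $y^t=(x^t)^{1/2}$. The labels are symmetric matrices, and \eqref{eq_dual} reads
$T\Delta=\sum_t\langle y^t,\tilde\lambda^ty^t\rangle$.
For a fixed matrix $Y$, apply Lemma \ref{lem_order} to the labels $\lambda_sY$, which satisfy $|\lambda_sY|\le|Y|$. This gives
\begin{equation}\label{eq_op}
\sum_{t=1}^T|(A_b\tilde\lambda)^tY|^2\le\frac{4L^2T}b|Y|^2
\end{equation}
for $b\le q$. For $b\ge q$ the left side is zero.

Write $y=w_0+\dots+w_m$, where $w_\ell=(A_{2^\ell}-A_{2^{\ell+1}})y$ for $\ell<m$ and $w_m=A_Ty$. The sequence $w_\ell$ is constant on $2^\ell$-blocks. Let $e_\ell^2=2^{-\ell}|w_\ell|_T^2$ be the sum of the squared norms of its block values. Then $e_m\le1$, and $e_\ell^2\le2\mathcal E_{\ell+1}$ for $\ell<m$ by \eqref{eq_osc}.

Let $\ell\le\ell'$. Both $w_\ell$ and $w_{\ell'}$ are constant on $2^\ell$-blocks, so
$$
\sum_t\langle w_\ell^t,\tilde\lambda^tw_{\ell'}^t\rangle
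=\sum_t\langle w_\ell^t,(A_{2^\ell}\tilde\lambda)^tw_{\ell'}^t\rangle
\le|w_\ell|_T\Big(\sum_t|(A_{2^\ell}\tilde\lambda)^tw_{\ell'}^t|^2\Big)^{1/2}.
$$
Apply \eqref{eq_op} to each block value $Y$ of $w_{\ell'}$ and add the results. The last sum is then at most $4L^2T2^{-\ell}e_{\ell'}^2$, so the whole expression is at most $2L\sqrt T e_\ell e_{\ell'}$. By symmetry the same bound holds for $\ell>\ell'$. Hence
$$
MT\Delta\le2LM\sqrt T\Big(\sum_{\ell=0}^me_\ell\Big)^2\le4LM\sqrt T+8LMm\sqrt T\sum_{\ell=1}^m\mathcal E_\ell .
$$
Adding \eqref{eq_regret} gives $T\mathcal G(u)\le LM\sqrt T(\sqrt{2\theta}+4+8m^2\theta)$. Since $\theta\ge\ln2$ and $m\ge2$, we have $\sqrt{2\theta}+4\le8\theta\le2m^2\theta$, and \eqref{eq_mainS} follows.
\end{proof}

\section{Mirror descent method for finite sums}\label{sec_sum}

Consider problem \eqref{prob_sum}. Choose $q$ and $d$ with $p\le qd\le2p$. Put $f_1,\dots,f_p$ into the first $p$ slots and the zero function into the others, and write $f_s$ for the function in slot $s$. Run Algorithm \ref{alg1} with
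\begin{equation}\label{eq_v}
v^t=\frac1d\sum_{s\text{ visited at }t}\nabla f_s(x^t).
\end{equation}
This takes $pK$ evaluations. By convexity and the Lipschitz condition,
$$
f_s(\hat x)\le\frac1K\sum_{k=1}^Kf_s(x^{t(k,s)})+\frac MK\|S_s(K)\| .
$$
Subtract $f_s(x^*)$, use the subgradient inequality, and average over the slots. The mean of the $f_s$ is $\frac p{qd}f$, so
\begin{equation}\label{eq_reduction}
f(\hat x)-f^*\le2\Big(\frac1T\sum_{t=1}^T\langle v^t,x^t-x^*\rangle+M\Delta_{\rm end}\Big).
\end{equation}

\begin{theorem}\label{th_sum}
Let $p,K\ge2$, let $q$ be the largest power of two not exceeding $\min\{p,K\}$, and let $d=\lceil p/q\rceil$. Apply Algorithm \ref{alg1} to \eqref{prob_sum} with the order \eqref{eq_order}, the vectors \eqref{eq_v}, and the parameters of Theorem \ref{th_main} for $L=1$.
\begin{enumerate}
\item In setup (E), for any integer $1\le m\le\log_2\min\{p,K\}$, the method stores $2m+O(1)$ vectors and
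$$
f(\hat x)-f^*\le21MR\Big(\frac1K+\frac{m\min\{p,K\}^{1/(2m)}}{\sqrt{pK}}\Big).
$$
\item In setup (S), if $K$ is a power of two, the method stores $O(\log K)$ elements of the space and
$$
f(\hat x)-f^*\le114\,M\ln n\,(\log_2K)^2\Big(\frac1K+\frac1{\sqrt{pK}}\Big).
$$
\end{enumerate}
\end{theorem}

\begin{proof}
We have $K\ge q$, $p\le qd\le2p$ and $Td\ge pK$. Also $q>\frac12\min\{p,K\}$, so $T^{-1/2}\le\sqrt2\,(K^{-1}+(pK)^{-1/2})$. Substituting \eqref{eq_mainE} into \eqref{eq_reduction} gives (1), since $12\sqrt2+4<21$. Substituting \eqref{eq_mainS}, with $m\le2\log_2K$, gives (2), since $80\sqrt2<114$.
\end{proof}

Two choices of $m$ can now be compared with the lower bound \eqref{eq_lower}.

\begin{corollary}\label{cor_sum}
Consider setup (E) with $p,K\ge2$.
\begin{enumerate}
\item If $p\ge K^{1+1/m_0}$ for an integer $m_0\ge1$, then $2m_0+O(1)$ vectors suffice for $f(\hat x)-f^*\le63m_0MR/K$.
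\item In all cases, $2\log_2\min\{p,K\}+O(1)$ vectors suffice for
$$
f(\hat x)-f^*\le42MR\Big(\frac1K+\frac{\log_2\min\{p,K\}}{\sqrt{pK}}\Big).
$$
\end{enumerate}
\end{corollary}

\begin{proof}
For $m=r=\lfloor\log_2\min\{p,K\}\rfloor$ we have $\min\{p,K\}^{1/(2m)}\le2$, which gives (2). For (1) take $m=\min\{m_0,r\}$. The second term in Theorem \ref{th_sum}(1) is then at most $2m_0/K$.
\end{proof}

\begin{remark}
For $p\ge K^2$ one additional center, the mean iterate of the previous pass, already gives the optimal rate. The number of passes need not be known in advance. One can run the method with $K=2,4,8,\dots$ and report the last completed run, which changes only the constants.
\end{remark}

\subsection{The method without additional prox-centers}\label{sec_plain}

Now consider, in setup (E), the classical incremental method
\begin{equation}\label{eq_plain}
x^{t+1}=\Pi_Q\big(x^t-\gamma_t\nabla f_{i_t}(x^t)\big),\qquad t=1,\dots,pK,
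\end{equation}
where $\Pi_Q$ is the projection and each of the $K$ passes is a permutation of $\{1,\dots,p\}$. The next two theorems determine how much the order can give when $p\ge\max\{K,5\}$.

\begin{theorem}\label{th_plain_up}
For $p\ge2$ and $K\ge1$ there are permutations, a constant step size and averaging weights, depending only on $p,K,M,R$, such that the weighted average $\hat x$ of the iterates \eqref{eq_plain} satisfies
$$
f(\hat x)-f^*\le5MR\max\{K^{-3/4},\ p^{-1/4}K^{-1/2}\}.
$$
\end{theorem}

\begin{proof}
Take $d=1$ and a power of two $q\in[p,2p)$. Run Algorithm \ref{alg1} with $m=0$ and $\alpha_0=1/\gamma$. An empty slot does not move the point, so this is a method of the form \eqref{eq_plain}, and $\hat x$ is a weighted average of its iterates.

Each step has length at most $\gamma M$. So the means of adjacent $b$-blocks differ by at most $\gamma Mb$, and $|(A_b-A_{2b})x|_T\le\gamma Mb\sqrt T/2$. Put $G=\sqrt{q\max\{1,q/K\}}$. Lemma \ref{lem_order} gives $|(A_b-A_q)\lambda|_T\le2G\sqrt{T/(qb)}$. Summing over $b=1,2,4,\dots,q/2$ in \eqref{eq_dual}, we get
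$$
\Delta_{\rm end}=\frac1T\sum_b\langle(A_b-A_q)\lambda,(A_b-A_{2b})x\rangle_T\le\gamma MG\sum_b\sqrt{b/q}\le\tfrac52\gamma MG .
$$
By \eqref{eq_regret} and \eqref{eq_reduction}, $f(\hat x)-f^*\le R^2/(\gamma T)+6\gamma M^2G$. For $\gamma=R/(M\sqrt{6GT})$ this equals $2\sqrt6\,MR\sqrt{G/T}$. It remains to note that $G/T=\max\{K^{-3/2},q^{-1/2}K^{-1}\}$.
\end{proof}

\begin{theorem}\label{th_plain_low}
Let $p\ge5$ and $K\ge1$. Fix any $K$ permutations and any positive non-increasing step sizes $\gamma_t$. Let $Q$ be the unit ball of $\mathbb R^{4K+2}$. There are convex $1$-Lipschitz functions $f_1,\dots,f_p$ on $\mathbb R^{4K+2}$ and a point $x^1\in Q$ such that, for any choice of subgradients, every convex combination $x$ of the iterates \eqref{eq_plain} satisfies
$$
f(x)-f^*\ge\frac1{60}K^{-3/4}.
$$
\end{theorem}

\begin{proof}
While the steps are large, the iterates will rotate through new coordinates and never see the descent direction. Once the steps are small, they cannot travel far enough along it. Let $e_0,\dots,e_{4K+1}$ be the standard basis, and put
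$$
h=\lfloor p/5\rfloor\ge p/9,\qquad a=K^{-1/4},\qquad\eta=\frac a{25\sqrt K},\qquad\bar\gamma=\frac{\pi a}{2h}.
$$

\emph{The rotation.} Cut each pass into four consecutive windows of lengths $p-3h,h,h,h$. Let $W_j$ be the set of indices used in window $j=1,\dots,4K$. Put $W_0=W_{4K+1}=\emptyset$ and $U_j=W_{j-1}\cup W_j$. Then
$$
|W_j\setminus W_{j-1}|\ge h\quad(1\le j\le4K),\qquad|U_j|\le p-2h\quad(1\le j\le4K+1).
$$
In window $j$, mark $h$ steps whose indices are not in $W_{j-1}$. Define $y^1=ae_1$, and $y^{t+1}=y^t$ at unmarked steps. At a marked step of window $j$, obtain $y^{t+1}$ by rotating $y^t$ through the angle $\pi/(2h)$ from $e_j$ towards $e_{j+1}$. Thus, for $t$ in window $j$,
$$
y^t=a(\cos\varphi\,e_j+\sin\varphi\,e_{j+1})\quad\text{for some }\varphi\in[0,\pi/2].
$$

Let $t_0$ be the number of steps with $\gamma_t\ge\bar\gamma$. For marked $t\le t_0$ put $v^t=(y^t-y^{t+1})/\gamma_t$. Then $|v^t|\le1$ and $\langle v^t,y^t\rangle>0$. If $t$ is in window $j$, then $v^t$ is a combination of $e_j$ and $e_{j+1}$ with a negative coefficient at $e_{j+1}$. Any other step $t'$ with $i_{t'}=i_t$ lies outside windows $j-1$ and $j$. So the $e_j$-coordinate of $y^{t'}$ is zero, and
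\begin{equation}\label{eq_inactive}
\langle v^t,y^{t'}\rangle\le0 .
\end{equation}

\emph{The functions.} Put
$$
\lambda_i=\frac1{2\sqrt{5K}}\sum_{j=1}^{4K+1}\Big(\mathbf 1_{\{i\in U_j\}}-\frac{|U_j|}p\Big)e_j .
$$
Then $\sum_i\lambda_i=0$ and $|\lambda_i|\le1/2$. For $t$ in window $j$ we have $i_t\in U_j\cap U_{j+1}$, so
\begin{equation}\label{eq_hidden}
\langle\lambda_{i_t},y^t\rangle\ge\frac1{2\sqrt{5K}}\cdot\frac{2h}p\,a\ge\frac a{9\sqrt{5K}}>\eta .
\end{equation}
Let $f_i(x)$ be the maximum of the affine functions
$$
0,\qquad\eta(1-\langle e_0,x\rangle)-\langle\lambda_i,x\rangle,\qquad\langle v^t,x-\tfrac12y^t\rangle\quad(t\le t_0\text{ marked},\ i_t=i).
$$
Each $f_i$ is convex, $1$-Lipschitz and non-negative, and $f_i(e_0)=0$. Hence $f^*=0$. Since $\sum_i\lambda_i=0$,
\begin{equation}\label{eq_slope}
f(x)\ge\eta(1-\langle e_0,x\rangle)\quad\text{for all }x .
\end{equation}

\emph{The run.} Start at $x^1=y^1$ and let $t\le t_0$. By \eqref{eq_inactive} and \eqref{eq_hidden}, exactly one affine piece of $f_{i_t}$ is active at $y^t$. Its gradient is $v^t$ if $t$ is marked and $0$ otherwise. By induction, $x^t=y^t$ for $t\le t_0+1$, and these points are orthogonal to $e_0$.

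Later steps have $\gamma_t<\bar\gamma$. The $e_0$-coordinate of any subgradient lies in $[-\eta,0]$, and the projection multiplies a point by a factor in $(0,1]$. So all iterates satisfy
$$
0\le\langle e_0,x^t\rangle\le pK\bar\gamma\eta\le\frac{9\pi}{50}<0.57 .
$$
By \eqref{eq_slope}, $f\ge0.43\,\eta>K^{-3/4}/60$ on their convex hull.
\end{proof}

\section{Mirror descent method for problems with many functional constraints}\label{sec_con}

We turn to problem \eqref{prob_con}, assumed feasible. A point $x\in Q$ is an \emph{$\varepsilon$-solution} if $f(x)-f^*\le\varepsilon$ and $g_i(x)\le\varepsilon$ for all $i$. We first treat the system
\begin{equation}\label{eq_system}
x\in Q,\qquad g_i(x)\le0,\quad i=1,\dots,p .
\end{equation}
Theorem \ref{th_main} controls an average over the slots, while here every constraint matters. We therefore give more slots to the constraints that fall behind. They are detected from their values at the running average, so the vectors $S_s(k)$ are never stored.

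Put $\rho=R$ in setup (E) and $\rho=\ln n$ in setup (S). In both cases the diameter of $Q$ is at most $3\rho$. Take $d=1$ and $K=q=2^r$, and put
$$
\delta=\frac{80r^3M\rho}q .
$$
Use the parameters of Theorem \ref{th_main} for $\Delta_{\max}$, with $m=r$ in setup (E). Since $L=r+1\le2r$ and $\sqrt T=q$, both \eqref{eq_mainE} and \eqref{eq_mainS} give
\begin{equation}\label{eq_delta}
\frac1T\sum_{t=1}^T\langle v^t,x^t-u\rangle+M\Delta_{\max}\le\delta,\qquad u\in Q .
\end{equation}

Split the constraints into $q$ consecutive groups of size at most $\lceil p/q\rceil$, some possibly empty. Let $G_i$ be the maximum of $0$ and of the constraints in group $i$. The slots are now the numbers $0,\dots,q-1$. For $j=0,\dots,r$, a \emph{seat of level $j$} is a coset of $H_{2^j}$. There are $2^{r-j}$ such seats, each consisting of $2^j$ slots.

\begin{algorithm}[H]
\caption{Mirror descent for a system of convex inequalities.}\label{alg2}
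\begin{algorithmic}[1]
\STATE Give each group $i$ its own seat of level $j_i=0$.
\FOR{$k=1,\dots,q$}
\FOR{each iteration $t$ of pass $k$}
\STATE Compute $x^t$ by line 2 of Algorithm \ref{alg1}.
\STATE Evaluate $G_i(x^t)$ for the groups whose seat contains the slot visited at $t$. Let $\phi^t$ be the largest value and $v^t$ a corresponding subgradient. If there is no such group, put $\phi^t=0$, $v^t=0$.
\ENDFOR
\STATE Put $\hat x^k=\frac1k(z^1+\dots+z^k)$.
\FOR{each group $i$ with $kG_i(\hat x^k)>5(j_i+1)q\delta$}
\STATE Increase $j_i$ by one and move the group to a never used seat of level $j_i$. If there is none, stop and report ``infeasible''.
\ENDFOR
\ENDFOR
\STATE Return $\hat x^q$ if $\max_iG_i(\hat x^q)\le5(r+1)\delta$. Otherwise report ``infeasible''.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th_con}
In setups (E) and (S), Algorithm \ref{alg2} makes at most $(r+2)q(p+q)$ evaluations and stores $O(r)$ elements of the space and $O(q)$ integers. Any point it returns satisfies $g_i\le5(r+1)\delta$ for all $i$. If \eqref{eq_system} has a solution, the algorithm returns a point.
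\end{theorem}

\begin{proof}
A slot lies in one seat of each level, so an iteration evaluates at most $r+1$ groups. The test after a pass evaluates $q$ groups, and the last line reuses these values. The total is at most $(r+2)q^2\lceil p/q\rceil\le(r+2)q(p+q)$. Besides the vectors of Algorithm \ref{alg1}, we keep the levels and the occupants of fewer than $2q$ seats. The claim about a returned point follows from the last line.

Now let $u$ solve \eqref{eq_system}. If the algorithm stops early, continue Algorithm \ref{alg1}, for the proof only, with $v^t=0$ and $\phi^t=0$. Since all $G_i(u)=0$, we have $0\le\phi^t\le\langle v^t,x^t-u\rangle$. By \eqref{eq_delta}, the mean over the slots of
$$
\Gamma_s=\sum_{k=1}^q\phi^{t(k,s)}+M\max_{k\le q}\|S_s(k)\|
$$
is at most $q\delta$. Call a slot \emph{good} if $\Gamma_s\le2q\delta$. More than half of the slots are good.

Put $\Phi_i(k)=kG_i(\hat x^k)$ and $\Phi_i(0)=0$. For $k_0<k$, let $\bar z$ be the mean of $z^{k_0+1},\dots,z^k$. By convexity,
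\begin{equation}\label{eq_growth}
\Phi_i(k)\le\Phi_i(k_0)+(k-k_0)G_i(\bar z).
\end{equation}
We have $G_i\le3M\rho\le q\delta$ on $Q$, so $\Phi_i$ grows by at most $q\delta$ in one pass. By induction on $k$, as long as the algorithm runs:
\begin{itemize}
\item[(a)] a group that enters level $j$ after pass $k$ has $\Phi_i(k)\le(5j+1)q\delta$;
\item[(b)] after the moves that follow pass $k$, every group has $\Phi_i(k)\le5(j_i+1)q\delta$.
\end{itemize}

Suppose that group $i$ enters level $j$ after pass $k_0\ge0$, and that its seat contains a good slot $s$. While the group keeps this seat, it is evaluated at each iteration $t(k',s)$. By convexity and the Lipschitz condition,
$$
(k-k_0)G_i(\bar z)\le\sum_{k'=k_0+1}^k\phi^{t(k',s)}+M\|S_s(k)-S_s(k_0)\|\le2\Gamma_s\le4q\delta .
$$
Together with (a) and \eqref{eq_growth}, this gives $\Phi_i(k)\le5(j+1)q\delta$. So the group never leaves this seat.

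Hence a group can ask to leave level $j$ only if its seat has no good slot. Fewer than $2^{r-j-1}$ seats of level $j$ are of this kind, and each is used at most once. For $j<r$, level $j+1$ therefore has enough seats. For $j=r$, no group asks to leave. So the algorithm does not stop early, and (b) with $k=q$ gives $G_i(\hat x^q)\le5(r+1)\delta$ for all $i$.
\end{proof}

\begin{corollary}\label{cor_con}
In setups (E) and (S), let $0<\varepsilon\le M\rho$ and $\mathcal L=\ln(2+M\rho/\varepsilon)$. An $\varepsilon$-solution of any feasible problem \eqref{prob_con} can be found deterministically with
$$
O\Big(\mathcal L^{6}\,\frac{pM\rho}\varepsilon+\mathcal L^{10}\,\frac{M^2\rho^2}{\varepsilon^2}\Big)
$$
evaluations, storing $O(\mathcal L)$ elements of the space and $O(\mathcal L^4M\rho/\varepsilon)$ integers. No constraint qualification is needed.
\end{corollary}

\begin{proof}
Take the least $r\ge1$ with $5(r+1)\delta\le\varepsilon/2$. Then $r=O(\mathcal L)$ and $q=O(\mathcal L^4M\rho/\varepsilon)$. For a trial value $\tau$, apply Algorithm \ref{alg2} to \eqref{eq_system} with the extra constraint $f(x)-\tau\le0$.

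Start with $\tau_\pm=f(x^1)\pm3M\rho$, so that $\tau_-\le f^*\le\tau_+$. The run at $\tau_+$ returns a point. Now bisect. If the run at the midpoint returns a point, store that point and make the midpoint the new $\tau_+$. Otherwise the midpoint is below $f^*$ by Theorem \ref{th_con}, and it becomes the new $\tau_-$.

At all times $\tau_-\le f^*$, and the stored point has $f\le\tau_++\varepsilon/2$ and $g_i\le\varepsilon/2$ for all $i$. After $O(\mathcal L)$ runs we have $\tau_+-\tau_-\le\varepsilon/2$, so the stored point is an $\varepsilon$-solution. The costs follow from Theorem \ref{th_con}.
\end{proof}

In setup (E) this number of evaluations matches \eqref{eq_lower} up to the powers of $\mathcal L$. The numbers of stored vectors and integers do not depend on $p$.

\begin{remark}
Some questions remain open. We do not know whether the logarithm in Corollary \ref{cor_sum}(2) is necessary for methods with small memory. Theorems \ref{th_plain_up} and \ref{th_plain_low} do not match when $K$ is much larger than $p$. We claim no matching lower bound in setup (S). The constants and the powers of $\mathcal L$ in Corollary \ref{cor_con} have not been optimized, and the methods have not been tested numerically.
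\end{remark}

\end{document}
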